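# Limits of topology reconstruction from coherence in networks of dynamical systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The paper asks how far beyond polytrees the links of a network of linear systems can be recovered from coherence data. The networks are fully measured, have no directed cycles, and are driven by uncorrelated noises with positive spectra. Guarantees must hold for all transfer functions. Counting the colliders on each undirected cycle gives two sharp thresholds. Coherence distances determine the topology among networks with at least three colliders per cycle, and coherence functions among those with at least two. One step below either threshold, no procedure using those data can guarantee a positive relative overlap with the true link set. For coherence functions, this remains true when all cycles are arbitrarily long.**

## I. INTRODUCTION

A common way to discover how a collection of signals is interconnected is to measure the similarity of each pair and draw a graph from these numbers. For random variables, the approach goes back to Chow and Liu [1] for trees and to Rebane and Pearl [2] for polytrees. For dynamical systems, a natural similarity is the coherence function, which is unaffected by delays. Materassi and Innocenti [3] proved that the Minimum Spanning Tree (MST) of a coherence distance recovers every rooted tree of linear systems. Materassi [4] extended the guarantee to polytrees (see also [5]). No genericity assumption on the transfer functions is needed.

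Networks with cycles have been treated with richer data. Materassi and Salapaka [6] use multivariate Wiener filters, and Dimovska and Materassi [7] give a method for triangle-free networks that either certifies its answer or flags it. Both use the phases of the cross-spectra. On the negative side, [7] gives two three-node networks with equal spectra and different topologies. Limits of particular estimators based on pairwise scores are studied in [8], [9]. These results do not say where coherence itself ceases to be sufficient.

The distance in [4] discards information twice: it drops the phases, and it averages over frequency. In this paper we determine the price of each step in terms of *colliders*, the nodes of a cycle at which both of its links point inward. Under the standing assumptions of Section II, and in the worst case over transfer functions, the outcome is the following.

| Colliders on every cycle | From coherence distances | From coherence functions |
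|---|---|---|
| at least 3 | exact (Proposition 14) | exact |
| at least 2 | no overlap guaranteed (Theorem 13) | exact (Theorem 12) |
| at least 1 | no overlap guaranteed | no overlap guaranteed, at any girth (Theorem 11) |

The main construction gives arbitrarily many isomorphic networks with no short cycles and almost no links in common, whose cross-spectra have the same magnitudes at every frequency. Thus a locally tree-like structure does not rescue any method based on coherence. This includes methods based on log-coherence or on pairwise Gaussian mutual information rates.

The positive results draw on earlier ideas. Graphs with at least two colliders per cycle are the "simple" graphs of Geiger, Paz and Pearl [10], who recover them from marginal and conditional independence tests. Theorem 12 shows that, for linear networks, pairwise magnitudes can replace the conditional tests. The rule in Proposition 14 is the relative neighborhood rule [11], known in network inference as data-processing pruning [12]. We include its short proof to show that Theorem 13 is sharp.

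*Notation:*

- $W^*$: conjugate transpose of $W$;
- $\mathcal F$: real-rational transfer functions with no poles on the unit circle;
- $\Phi_{\xi\eta}$, $\Phi_\xi$: cross-spectral and power spectral densities;
- $\langle f\rangle:=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$;
- $\mathrm{pa}(v)$: the set of parents of $v$.

## II. BACKGROUND

### A. Graph concepts

All directed graphs in this paper have no directed cycles. Every node counts as its own ancestor and descendant. Two nodes are *related* if they have a common ancestor.

*Definition 1 (Skeleton, cycles):* The *skeleton* of a directed graph is its set of links with the orientations removed. A *cycle* is a simple cycle of the skeleton. The *girth* is the length of a shortest cycle.

*Definition 2 (The classes $\mathcal G_k$):* A *collider* of a cycle is a node entered by both of its links on the cycle. The class $\mathcal G_k$ consists of the graphs in which every cycle has at least $k$ colliders.

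Every graph is in $\mathcal G_1$, and polytrees belong to every $\mathcal G_k$.

*Lemma 3:*

(a) A graph is in $\mathcal G_2$ if and only if distinct parents of a node are never related.

(b) In a graph of $\mathcal G_3$, a node $k$ that is not a descendant of $c$ is related to at most one parent of $c$.

*Proof:* Record a walk as a word, writing F for a link traversed forward and B for one traversed backward. Its colliders are the occurrences of FB. Deleting a block of consecutive letters cannot increase their number: if an F and a B become adjacent, the stretch from the first to the second already contained an FB. Hence a walk between distinct nodes can be shortened to a simple path without gaining colliders.

Let $p\ne q$ be parents of $c$. If they are related, a walk without colliders joins them through their ancestors, and so avoids $c$. Shortening it and adding $p\to c\leftarrow q$ gives a cycle with one collider. Conversely, removing the only collider of a cycle leaves a path of the form B…BF…F. Its ends are related parents of that collider. This proves (a).

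If $p$ and $q$ are both related to $k$, concatenating two walks without colliders at $k$ gives a walk from $p$ to $q$ with at most one collider. It visits only ancestors of $p$, $q$ or $k$, so it avoids $c$. We obtain a cycle with at most two colliders, which proves (b). ∎

### B. Linear Dynamic Graphs and coherence

We use the model of [4].

*Definition 4 (Linear Dynamic Graph):* An LDG is a system $x=e+H(z)x$ with $H\in\mathcal F^{n\times n}$. The noise $e$ is zero-mean and wide-sense stationary, and $\Phi_e$ is diagonal with entries in $\mathcal F$. The graph has a link $i\to j$ when $H_{ji}\ne0$. We always assume that the graph has no directed cycles and that $\Phi_e>0$ on the unit circle.

An LDG is *elementary* if $\Phi_e=I$ and all its links are causal finite impulse response filters, that is, polynomials in $z^{-1}$.

On the unit circle, the output spectrum $\Phi=(I-H)^{-1}\Phi_e(I-H)^{-*}$ is positive definite.

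*Definition 5 (Coherence):* The *coherence functions* $C_{ij}$ and *coherence distances* $d(i,j)$ are given by

$$R_{ij}:=\frac{\Phi_{ij}}{\sqrt{\Phi_{ii}\Phi_{jj}}},\qquad C_{ij}:=|R_{ij}|^2,\qquad d(i,j):=1-\langle C_{ij}\rangle .$$

Positive definiteness gives $C_{ij}<1$ for $i\ne j$.

## III. PROBLEM FORMULATION

A class of graphs is known, and the exact coherence distances or coherence functions of an LDG in that class are given. The task is to find its skeleton $E$. The quality of an estimate $\hat E$ is measured by the *overlap* $|\hat E\cap E|/|\hat E\cup E|$.

*Definition 6:* The data *determine the skeleton* in a class if any two LDGs of the class with equal data have equal skeletons. The data *fail completely* in a class if, for every $\eta>0$ and every procedure using only these data, possibly randomized, some LDG of the class yields an expected overlap of at most $\eta$.

## IV. PRELIMINARY RESULTS

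We first collect the spectral identities that are needed.

*Lemma 7:* Let $\Lambda_{cp}:=H_{cp}\sqrt{\Phi_{pp}/\Phi_{cc}}$. Then $D:=(I-\Lambda)R(I-\Lambda)^*$ is diagonal, and $R_{ij}=0$ for unrelated nodes. If $k$ is not a descendant of $c$, then

$$R_{ck}=\sum_{p\in\mathrm{pa}(c)}\Lambda_{cp}R_{pk}.\tag{1}$$

In $\mathcal G_2$, every link $p\to c$ satisfies $\Lambda_{cp}=R_{cp}$.

*Proof:* Normalizing $(I-H)\Phi(I-H)^*=\Phi_e$ gives the first claim. The entry $(k,c)$ of $(I-\Lambda)^{-1}=\sum_l\Lambda^l$ vanishes unless $k$ is a descendant of $c$. The next two claims therefore follow from $R=(I-\Lambda)^{-1}D(I-\Lambda)^{-*}$ and $(I-\Lambda)R=D(I-\Lambda)^{-*}$. For the last, take $k$ to be a parent of $c$ in (1) and use Lemma 3(a). ∎

Call a family of LDGs on the same nodes, with nonempty skeletons, *$\varepsilon$-separated* if at most a fraction $\varepsilon$ of each skeleton appears in other skeletons of the family.

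*Lemma 8:* If $M$ LDGs have equal data and form an $\varepsilon$-separated family, every procedure has expected overlap at most $\varepsilon+1/M$ on one of them.

*Proof:* Let $P_\mu$ be the set of links that appear only in the $\mu$th skeleton. The overlap of a nonempty $\hat E$ with that skeleton is at most $\varepsilon+|\hat E\cap P_\mu|/|\hat E|$. The sets $P_\mu$ are disjoint, so the average over $\mu$ is at most $\varepsilon+1/M$. An empty estimate has overlap zero. Since the law of $\hat E$ does not depend on $\mu$, the claim follows. ∎

A complex vector and its conjugate give the same magnitudes under real linear measurements. This is the basic ambiguity of conjugate phase retrieval [13]. The next lemma applies it to pieces of a chain. Each conjugation creates exactly one link.

*Lemma 9 (Conjugation along a chain):* Let $u_1\to\dots\to u_L$ be a chain with unit gains and unit white noises, and let $2\le p<q\le L$. For every set $S$ of integers strictly between $p$ and $q$, there is a signal

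$$\xi(p,q,S)=\sum_{t=1}^La_t(z)u_t,\qquad a_t\in\mathcal F,$$

with $a_t\ne0$ exactly for $t\in S\cup\{p,q\}$. On the unit circle, $\Phi_\xi$ and all the magnitudes $|\Phi_{\xi u_t}|$ are independent of $S$.

*Proof:* We have $u_t=e_1+\dots+e_t$. Given $f_1,\dots,f_L\in\mathcal F$, put $f_0:=0$, $f_{L+1}:=f_L$ and $a_t:=2f_t-f_{t-1}-f_{t+1}$. Summation by parts gives $\xi=\sum_t(f_t-f_{t-1})e_t$, so

$$\Phi_{\xi u_t}=f_t,\qquad \Phi_\xi=\sum_{t=1}^L|f_t-f_{t-1}|^2.\tag{2}$$

Write $S=\{k_1<\dots<k_s\}$, $k_0:=p$ and $k_{s+1}:=q$. Let $\zeta_j:=z$ for even $j$ and $\zeta_j:=z^{-1}$ for odd $j$. Define

$$A_0:=1,\qquad A_j:=A_{j-1}\frac{k_j+\zeta_{j-1}}{k_j+\zeta_j}\quad(1\le j\le s).$$

On the unit circle, the numerator and denominator are nonzero and conjugate. Hence $A_j\in\mathcal F$ and $|A_j|=1$ there. Set

$$f_t:=\begin{cases}t(1+z/p),&t\le p,\\ A_j\,(t+\zeta_j),&k_j\le t\le k_{j+1},\quad 0\le j\le s,\\ f_q,&t> q.\end{cases}$$

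The formulas agree where their ranges meet. For $p\le t\le q$ we have $|f_t|=|t+z|$. The increments have modulus $|1+z/p|$ up to $p$, modulus $1$ from $p$ to $q$, and vanish afterwards. By (2), the required quantities do not depend on $S$.

The coefficient $a_t$ is the drop in slope at $t$. It is zero except for

$$a_p=\frac zp,\qquad a_{k_j}=A_{j-1}-A_j=A_{j-1}\frac{\zeta_j-\zeta_{j-1}}{k_j+\zeta_j},\qquad a_q=A_s,$$

and these are nonzero rational functions. ∎

The last lemma shows that averaging over frequency convexifies a family of static networks. It is a version of the chattering argument of optimal control.

*Lemma 10 (Mixing over frequency):* Let $G$ be a graph and $\Theta$ a nonempty open convex subset of a Euclidean space. Assign to each link a nonzero real polynomial in $\theta\in\Theta$, and let $H(\theta)$ be the resulting matrix of gains. Let $c(\theta)\in\mathbb R^{\binom n2}$ list the squared correlations of $x=e+H(\theta)x$ with $\Phi_e=I$. Let $\mathcal K$ be the closed convex hull of $c(\Theta)$.

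Then every point of the relative interior of $\mathcal K$ equals $(\langle C_{ij}\rangle)_{i<j}$ for an elementary LDG with graph $G$.

*Proof:* Let $b$ be such a point. It lies in the relative interior of a simplex $\Sigma\subset\operatorname{conv}c(\Theta)$ of the same dimension as $\mathcal K$. There are $\theta_1,\dots,\theta_r\in\Theta$ and convex weights $w_l(v)$, affine in $v$, such that $v=\sum_lw_l(v)c(\theta_l)$ for all $v\in\Sigma$. Choose $\theta_0\in\Theta$ at which no link gain vanishes.

For small $\eta>0$, let $s_v(\omega)$ be the even $2\pi$-periodic step function that equals $\theta_0$ on $[0,\eta]$, and then equals $\theta_1,\dots,\theta_r$ on consecutive intervals of lengths $(\pi-\eta)w_l(v)$. Let $\vartheta_v$ be its Fejér mean of order $N$. This is a vector of real cosine polynomials that depends continuously on $v$. Its values lie in the compact set $\operatorname{conv}\{\theta_0,\dots,\theta_r\}\subset\Theta$, where $c$ is Lipschitz.

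The family $\{s_v\}$ is compact in $L^1$, so $\vartheta_v\to s_v$ in $L^1$ uniformly in $v$ as $N\to\infty$. Also $\vartheta_v(0)\to\theta_0$ uniformly. The continuous map $\chi(v):=\langle c(\vartheta_v)\rangle\in\mathcal K$ is therefore uniformly as close to $v$ as we wish, once $\eta$ is small and $N$ is large. Then $v\mapsto b+v-\chi(v)$ maps $\Sigma$ into itself. Brouwer's fixed point theorem gives $v$ with $\chi(v)=b$.

The entries of $H(\vartheta_v(\omega))$ are real Laurent polynomials in $z=e^{i\omega}$. They define an LDG with coherence functions $c(\vartheta_v(\omega))$. For large $N$ no link vanishes at $\omega=0$, so its graph is $G$.

Finally, number the nodes so that links go from smaller to larger indices, and multiply $H_{ji}$ by $z^{-T(j-i)}$. This amounts to delaying node $j$ by $Tj$ steps, which preserves all coherences. For a large integer $T$, the LDG is elementary. ∎

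## V. MAIN RESULTS

### A. The price of dropping the phases

*Theorem 11:* For all integers $g\ge3$, $M\ge2$ and every $\varepsilon>0$, there is an $\varepsilon$-separated family of $M$ elementary LDGs such that

- their graphs are connected, mutually isomorphic, and of girth at least $g$;
- $|\Phi_{ij}(e^{i\omega})|$ is the same in all of them, for all $i,j$ (including $i=j$) and all $\omega$.

Consequently, for every $g$, coherence functions fail completely among graphs of girth at least $g$, even if the power spectra are also given.

*Proof:* Choose an integer $\Delta\ge\max\{3,\,M(3g+2)/\varepsilon\}$. By a theorem of Erdős and Sachs [14], there is a finite $\Delta$-regular graph of girth at least $g$. Its bipartite double cover $\mathcal B$ has the same two properties. Label each side of $\mathcal B$ by $1,\dots,m$, and put

$$p_i:=gi,\qquad q_i:=g(2m+i),\qquad S_i:=\{g(m+j):(i,j)\in\mathcal B\}.$$

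Every network consists of $M$ disjoint chains of length $L=3gm$, as in Lemma 9, and $m$ further nodes $y_1,\dots,y_m$. Write $u^\nu_t$ for the nodes of chain $\nu$, and $\xi^\nu$ for the signals that the lemma builds on it. In network $\mu$, set

$$y_i=e_{y_i}+Q(z)\Big(\xi^\mu(p_i,q_i,S_i)+\sum_{\nu\ne\mu}\xi^\nu(p_i,q_i,\emptyset)\Big).$$

Here $Q$ is one nonzero polynomial in $z^{-1}$ that clears the denominators of the finitely many coefficients, written as ratios of polynomials in $z^{-1}$. With unit white noises, the LDGs are elementary. Their graphs are connected, and exchanging two chains gives the isomorphisms.

*Spectra.* The spectra among chain nodes do not depend on $\mu$. Neither does $|\Phi_{y_iu^\nu_t}|$, by Lemma 9. Since the chains are uncorrelated and identically built,

$$\Phi_{y_iy_j}=\delta_{ij}+|Q|^2\Big(\Phi_{\xi(p_i,q_i,S_i)\,\xi(p_j,q_j,S_j)}+(M-1)\,\Phi_{\xi(p_i,q_i,\emptyset)\,\xi(p_j,q_j,\emptyset)}\Big),$$

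which is also independent of $\mu$.

*Girth.* The nodes $y_i$ attach to chains only at multiples of $g$. A cycle that uses a chain link contains a chain segment between two distinct attachment points, so it has length at least $g$. Any other cycle alternates between nodes $y_i$ and chain nodes adjacent to at least two of them. The only such chain nodes are the $u^\mu_{g(m+j)}$. The cycle is then a cycle of $\mathcal B$.

*Separation.* The $\Delta m$ links $u^\mu_t\to y_i$ with $t\in S_i$ appear only in network $\mu$. The other links number $M(L-1)+2Mm<M(3g+2)m\le\varepsilon\Delta m$.

The final assertion follows from Lemma 8. ∎

Excluding cycles with a single collider removes the ambiguity, however short the remaining cycles are. One frequency is then enough. The criterion below reduces to a spanning tree criterion when it is restricted to rooted trees.

*Theorem 12:* Consider an LDG with graph $G\in\mathcal G_2$, and fix a frequency at which no link transfer function vanishes. Call a graph $\Gamma$ on the same nodes *admissible* if, at this frequency, $C_{pv}>0$ for each of its links $p\to v$ and $C_{pq}=0$ whenever $p\ne q$ have a common child in $\Gamma$. Define

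$$F(\Gamma):=\prod_v\Big(1-\sum_{p\in\mathrm{pa}_\Gamma(v)}C_{pv}\Big).$$

Then $G$ minimizes $F$ among admissible graphs, and every minimizer has the skeleton of $G$. In particular, coherence functions determine the skeleton in $\mathcal G_2$.

*Proof:* For an admissible $\Gamma$, let $B$ have unit diagonal, entries $B_{vp}=-R_{vp}$ for $p\in\mathrm{pa}_\Gamma(v)$, and zeros elsewhere. As $\Gamma$ has no directed cycles, $\det B=1$. The matrix $W:=BRB^*$ is positive definite. Since distinct parents in $\Gamma$ have $R_{pq}=0$,

$$W_{vv}=1-\sum_{p\in\mathrm{pa}_\Gamma(v)}C_{pv}.$$

By Hadamard's inequality, the determinant of a positive definite matrix is at most the product of its diagonal entries, with equality exactly for diagonal matrices. Thus $F(\Gamma)\ge\det R$, with equality exactly when $W$ is diagonal.

By Lemmas 3(a) and 7, $G$ is admissible and its matrix $B$ is $I-\Lambda$. So $G$ attains equality. Every minimizer $\Gamma$ therefore has a diagonal $W$, and

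$$(R^{-1})_{ij}=\sum_v\frac{\overline{B_{vi}}\,B_{vj}}{W_{vv}}.$$

Let $i\ne j$. If $R_{ij}=0$, the nodes are not adjacent in $\Gamma$. If $R_{ij}\ne0$, they have no common child in $\Gamma$, so only $v=i$ and $v=j$ can contribute. Exactly one of these terms is nonzero if the nodes are adjacent, and neither is otherwise. The skeleton of $\Gamma$ is thus

$$\big\{\{i,j\}:\ i\ne j,\ R_{ij}\,(R^{-1})_{ij}\ne0\big\},$$

which is the linear form of the adjacency test of [10]. This set does not depend on the minimizer.

Finally, admissibility and $F$ depend only on the coherences. Given two LDGs in $\mathcal G_2$ with equal coherence functions, apply the result at a frequency where no link of either vanishes. Only finitely many frequencies are excluded. ∎

### B. The price of averaging over frequency

Theorem 12 becomes false when the coherences are replaced by their averages. Even the order of magnitude of the number of links is lost.

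*Theorem 13:* Let $m=2^r$ with $r\ge1$. There are two elementary LDGs on $3m-1$ nodes, with connected graphs in $\mathcal G_2$ and identical coherence distances, that have $m^2+mr$ and $2m-1+mr$ links respectively. Moreover, coherence distances fail completely in $\mathcal G_2$, where disconnected graphs are allowed.

*Proof:* Let $J$ range over the $m-1$ dyadic intervals of $\{1,\dots,m\}$ with at least two elements, and let $J',J''$ be the halves of $J$. The nodes are $u_1,\dots,u_m$, $y_1,\dots,y_m$, and one node $w_J$ for each $J$. Define two graphs:

- $G^+$ has the links $y_j\to u_i$ for all $i,j$, and $y_j\to w_J$ for $j\in J$;
- $G^-$ has the links $u_1\to u_i$ for $i\ge2$, $u_j\to y_j$ for all $j$, and $w_J\to y_j$ for $j\in J$.

They are connected and have the stated numbers of links. Both lie in $\mathcal G_2$ by Lemma 3(a).

For $h\in(0,\infty)^m$, consider the weighted Haar vectors

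$$\psi_J(h)_j:=\begin{cases}h_j\|h_{J''}\|^2,&j\in J',\\-h_j\|h_{J'}\|^2,&j\in J'',\\0,&j\notin J.\end{cases}$$

Each is orthogonal to $h$, and is proportional to $h$ on either half of $J$. Hence $h$ and the $\psi_J(h)$ form an orthogonal basis of $\mathbb R^m$.

Let $\mathcal L$ be the space of vectors indexed by pairs of nodes and supported on the pairs $\{u_i,u_j\}$, $\{u_i,y_j\}$, and $\{w_J,y_j\}$ with $j\in J$. For a list $X$ of nodes, let $[X]$ be the indicator vector of the pairs contained in $X$. We construct static families on $G^\pm$, with unit noises, whose sets $\mathcal K^\pm$ in Lemma 10 have intersecting relative interiors.

*The dense family.* With positive parameters $h_j,s_i,\sigma_J$, put

$$y_j=e_{y_j},\qquad u_i=s_i\,h^Ty+e_{u_i},\qquad w_J=\sigma_J\,\psi_J(h)^Ty+e_{w_J}.$$

Orthogonality gives $\mathcal K^+\subset\mathcal L$. We claim that $\mathcal K^+$ contains $0$ and the vectors

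$$[u_i,y_j],\qquad[u_i,u_j,y_j]\ \ (i\ne j),\qquad[w_J,y_j]\ \ (j\in J),\tag{3}$$

which span $\mathcal L$.

To obtain $0$, send all $s_i$ and $\sigma_J$ to zero. For the first two types in (3), send $s_i$, or both $s_i$ and $s_j$, to infinity and the remaining $s$ and $\sigma$ parameters to zero. Then let $h$ tend to the $j$th coordinate vector.

For the third type, send $\sigma_J$ to infinity and the remaining $s$ and $\sigma$ parameters to zero. Take $h_j=\eta$, take $h=\eta^2$ on the rest of the half of $J$ containing $j$, and take $h=1$ elsewhere. As $\eta\to0$, the direction of $\psi_J(h)$ tends to the $j$th coordinate axis. This proves the claim.

*The sparse family.* Fix a small $a>0$. Put $h:=(2,3a,\dots,3a)^T$ and $Z_J:=\|h\|\,\psi_J(h)/\|\psi_J(h)\|$, so that

$$hh^T+\sum_JZ_JZ_J^T=\|h\|^2I.\tag{4}$$

For $\theta>0$, assign the following gains, where $i\ge2$.

| Link | $u_1\to u_i$ | $u_1\to y_1$ | $u_i\to y_i$ | $w_J\to y_j$ |
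|---|---|---|---|---|
| Gain | $a\theta$ | $2\theta^2$ | $3\theta$ | $\theta^2(Z_J)_j$ |

Then $y$ equals $\theta^2(hu_1+\sum_JZ_Jw_J)$ plus noises that each enter a single component. By (4), the $y_j$ are mutually uncorrelated. All other pairs outside the support of $\mathcal L$ are unrelated. So $\mathcal K^-\subset\mathcal L$, and letting $\theta\to0$ gives $0\in\mathcal K^-$.

Let $c^\circ$ be the vector of squared correlations at $\theta=1$. Write $\gamma_{ij}:=c^\circ(u_i,u_j)>0$ for $i\ne j$, and $t_j:=c^\circ(u_j,y_j)$. Direct computation gives $c^\circ(u_i,y_j)=\gamma_{ij}t_j$. As $a\to0$,

$$\gamma_{ij}\to0,\qquad t_1=\frac4{\|h\|^2+1}\to\frac45,\qquad t_j=\frac{9(1+a^2)}{\|h\|^2+10}\to\frac9{14}\quad(j\ge2).$$

*The intersection.* Comparing coordinates, with sums over ordered pairs, we find

$$\begin{aligned}c^\circ={}&\sum_{i\ne j}\frac{\gamma_{ij}}2[u_i,u_j,y_j]+\sum_{i\ne j}\gamma_{ij}\Big(t_j-\frac12\Big)[u_i,y_j]\\&+\sum_j\Big(t_j-\frac12\sum_{i:\,i\ne j}\gamma_{ij}\Big)[u_j,y_j]+\sum_J\sum_{j\in J}c^\circ(w_J,y_j)\,[w_J,y_j].\end{aligned}$$

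For small $a$, every vector in (3) has a positive coefficient. For small $\tau>0$, the point $\tau c^\circ$ is then a convex combination, with positive weights, of $0$ and all the vectors (3). Hence it is interior to $\mathcal K^+$ in $\mathcal L$.

The point $\tau c^\circ$ also belongs to $\mathcal K^-$. Since the relative interior of $\mathcal K^-$ is dense in $\mathcal K^-$, the two relative interiors meet. Applying Lemma 10 to both families at a common point gives the two LDGs.

*Complete failure.* Take $M$ disjoint copies of the node set. In network $\mu$, put the dense LDG on copy $\mu$ and the sparse LDG on all other copies. These $M$ networks have equal distances. The $m^2-m$ links $\{u_i,y_j\}$ with $i\ne j$ in copy $\mu$ appear only in network $\mu$. Its other links number at most $Mm(r+2)$. The family is therefore $\varepsilon$-separated with $\varepsilon=M(r+2)/2^r$. Lemma 8 completes the proof, taking $M$ large and then $r$ large. ∎

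One more collider per cycle makes the distances sufficient.

*Proposition 14:* For an LDG with graph in $\mathcal G_3$, distinct nodes $i,j$ are adjacent if and only if $d(i,j)<1$ and no third node $k$ satisfies $\max\{d(i,k),d(k,j)\}<d(i,j)$.

*Proof:* By Lemmas 3(b) and 7, if $k$ is not a descendant of $c$ and is related to a parent $p$ of $c$, then

$$C_{ck}=C_{cp}\,C_{pk}.\tag{5}$$

Let $p\to c$ be a link. Since $R_{cp}=\Lambda_{cp}$ is not identically zero, $d(p,c)<1$. Consider a third node $k$. If it is not a descendant of $c$, then either it is unrelated to $p$ and $d(p,k)=1$, or (5) gives $d(c,k)\ge d(c,p)$. If it is a descendant of $c$, apply (5) along a directed path from $c$ to $k$, with $p$ as the non-descendant. This gives $d(p,k)\ge d(p,c)$. So every link passes the test.

Now let $i,j$ be nonadjacent with $d(i,j)<1$, named so that $i$ is not a descendant of $j$. By (1), $i$ is related to a parent $q\ne i$ of $j$, and (5) gives $C_{ij}=C_{jq}C_{qi}$. Both factors are less than one. Thus $C_{ij}$ never exceeds either factor, and is strictly smaller than both wherever it is positive. Averaging shows that the test fails with $k=q$. ∎

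The examples in Theorems 11 and 13 use specially tuned transfer functions. In $\mathcal G_1$, distances are also ambiguous on open sets of transfer functions, already with $2n-3$ links.

*Theorem 15:* Let $G$ be any graph on $1,\dots,n$ whose links go from smaller to larger indices, in which $1\to2$ is a link and every $j\ge3$ has at least two parents. Every array $(b_{ij})_{i<j}$ with

$$\sum_{i<j}\Big|b_{ij}-\frac12\Big|<\frac12\tag{6}$$

is the array of coherence distances of an elementary LDG with graph $G$. In particular, every spanning tree on these $n$ nodes is the unique coherence MST of some LDG with graph $G$.

*Proof:* Apply Lemma 10 with all link gains as free real parameters. We claim that $(\cos^2(\varphi_i-\varphi_j))_{i<j}\in\mathcal K$ for all angles $\varphi_1,\dots,\varphi_n$. Since $\mathcal K$ is closed, we may assume that the angles are distinct modulo $\pi$ and that $\varphi_1=0$.

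Put $v_j:=e_1\cos\varphi_j+e_2\sin\varphi_j$. For $j\ge3$, choose two parents $p,q$ and write $v_j=\alpha_jv_p+\beta_jv_q$. Let $\rho_1:=1$, $\rho_2:=1/\sin\varphi_2$ and $\rho_j:=T$ for $j\ge3$. Take

$$H_{21}=\cot\varphi_2,\qquad H_{jp}=\alpha_j\rho_j/\rho_p,\qquad H_{jq}=\beta_j\rho_j/\rho_q,$$

and set the other gains to zero. By induction, $x_j/\rho_j\to v_j$ in mean square as $T\to\infty$. This proves the claim.

Angles in $\{0,\pi/2\}$ give $((1+s_is_j)/2)_{i<j}\in\mathcal K$ for every $s\in\{\pm1\}^n$. Fix $k<l$ and average over all $s$ with $s_ks_l=1$, or over all $s$ with $s_ks_l=-1$. The result has $(k,l)$ coordinate $1$ or $0$, and all other coordinates $1/2$. The interior of the convex hull of these points is the set (6). This set is invariant under $b_{ij}\mapsto1-b_{ij}$, so Lemma 10 applies.

To prescribe the MST, take $b_{ij}$ slightly below $1/2$ on the desired tree and equal to $1/2$ elsewhere. ∎

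The open set (6) is the same for all these graphs. After any sufficiently small perturbation of the transfer functions in the supremum norm, the distances therefore remain compatible with every one of them.

## VI. AN EXAMPLE AND FINAL REMARKS

The mechanism of Theorem 11 can be checked by hand on five nodes. Take the chain of Lemma 9 with $L=4$, let $A:=(3+z)/(3+z^{-1})$, and add one of the two nodes

$$y=\frac z2u_2+u_4+e_y,\qquad \tilde y=\frac z2u_2+(1-A)u_3+Au_4+e_y,$$

where $e_y$ is unit white noise. The first network is a polytree with one extra link. The second also has a link from $u_3$. Both nodes have power spectrum $2|1+z/2|^2+3$. Their cross-spectra with $u_1,\dots,u_4$ are

$$\big(1+\tfrac z2,\ 2+z,\ 3+z,\ 4+z\big)\quad\text{and}\quad\big(1+\tfrac z2,\ 2+z,\ 3+z,\ A\,(4+z^{-1})\big).$$

The additional link changes only the phase of one cross-spectrum.

The two thresholds are sharp within the scale $\mathcal G_k$. We do not claim that $\mathcal G_3$ and $\mathcal G_2$ are maximal under inclusion among all identifiable classes. Two questions remain open. The first is whether the minimizer in Theorem 12 can be found in polynomial time from the coherences. The second is whether coherence distances still fail in $\mathcal G_2$ at large girth, since the graph $G^+$ contains cycles of length four.
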